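# A sharp trade-off between accuracy and edge variance in idealized SPECT image reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether the artifacts that edge-preserving reconstruction methods leave along edges in the ensemble variance image can be removed, and at what cost. We consider Poisson data from the ideal planar Radon transform, with dose $n$ and positive additive counts. The phantom is a star-shaped lesion of known constant contrast, with a $C^\alpha$ edge ($\alpha>1$), on an unknown $C^\alpha$ background. We prove that, among all methods whose variance image nowhere exceeds $v$, the least worst-case mean squared error has order $(nv\ln n)^{-\alpha/(2\alpha+1)}$ for $n^{-1}\ln n\le v\le1$. An explicit algorithm attains this order. Every rate-optimal method has, for some phantom, a variance ridge whose height does not decay with the dose. Requiring a flat variance image lowers the best convergence exponent from $\alpha/(2\alpha+1)$ to $\alpha/(3\alpha+1)$. We also determine the order of the trade-off for denoising two-level images, and its exact asymptotic constant for a centered hot disc of unknown radius.

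Keywords: SPECT image reconstruction, ensemble variance image, edge artifact, bias–variance trade-off, minimax error

## 1. Introduction

Single photon emission computed tomography (SPECT) must work with few photons, so regularization largely determines the quality of its images. Linear smoothing removes noise but blurs the boundaries of organs and lesions. Total variation (TV) and sparsity promoting regularizers are designed to keep these boundaries sharp.

Zheng, Li, Krol, Schmidtlein, Zeng and Xu [14] proposed such a regularizer, the Moreau envelope of the $\ell_0$ norm of tight framelet coefficients. They compared it with TV, higher-order TV and post-filtered expectation-maximization (EM). One of their metrics was the ensemble variance image (EVI), the pointwise variance of the reconstruction over noise realizations. The three regularized methods had accurate mean images, but their EVIs showed artifacts along edges. Post-filtered EM had almost no such artifacts and the largest error [14, section 6.5]. This raises a question. Could a better method remove the artifacts at no cost, and if not, how much accuracy must be given up?

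Earlier work treats variance and edge recovery separately. The variance images of particular algorithms were approximated in [1, 6]. The uniform Cramér–Rao bound of Hero, Fessler and Usman [7] bounds a variance in terms of the bias gradient. Low [10] found the bias–variance trade-off for linear functionals in white noise. The closest work to ours is that of Derumigny and Schmidt-Hieber [5], who developed general inequalities for such trade-offs and applied them to smooth functions, support boundaries and sparse vectors. For images with edges, minimax theory without a variance constraint is due to Korostelev and Tsybakov [9]. For Radon data in white noise of level $n^{-1/2}$ and $C^2$ edges, Candès and Donoho [3] showed that the error $n^{-2/5}$ is optimal up to logarithms, while linear and wavelet methods give $n^{-1/4}$ and $n^{-1/3}$. To our knowledge, the best accuracy under a bound on the EVI has not been determined for images with edges.

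The difficulty is that the image value at a point is a discontinuous function of the edge position, and the Fisher information for that position is infinite. We move the edge across the point in many small pieces, taken in random order, and bound the resulting change of the mean image by the variance.

The contributions of this paper are as follows. They concern star-shaped lesions of known constant contrast with $C^\alpha$ edges, $\alpha>1$, at large dose.

- Accurate mean images force a ridge in the EVI. This holds for every method, at some phantom near any given one whose edge lies strictly inside the class (theorem 3.3).
- The best error under a variance cap $v$ is, up to constants, $v^{-\alpha/(2\alpha+1)}$ times the unconstrained minimax error. We prove this for ideal tomography with an unknown smooth background when $n^{-1}\ln n\le v\le1$. For two-level images we prove it for both tomography and denoising, for all $v\le 1$ until the error reaches order one (theorem 5.4).
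- For ideal tomography with $C^2$ edges, the best error with a flat EVI has order $(n\ln n)^{-2/7}$ (corollary 5.5).
- For a centered disc on a zero background, we find the exact constant when $v\to0$ and $nv\ln n\to\infty$ (theorem 6.3).

Section 2 formulates the problem, and section 3 proves the lower bound. Section 4 describes an algorithm, which is analyzed in section 5. Section 6 treats the disc, and section 7 draws conclusions.

## 2. SPECT reconstruction with a bounded variance image

In this section, we specify the data, the phantoms and the figure of merit. Let $\Omega$ be the closed unit disc and $e_\vartheta:=(\cos\vartheta,\sin\vartheta)$. We use the continuous form of the data model of [14],
$$g=\text{Poisson}\big(n(Af+\gamma)\big).\tag{1}$$
That is, $g$ is a Poisson point process on a set $Z$ with the indicated intensity. Here $n$ is the dose, and the known constant $\gamma>0$ represents additive counts. We consider two operators.

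- **Tomography (T).** $Z=[0,\pi)\times[-1,1]$, and $Af(\theta,s)$ is the integral of $f$ over the line $x\cdot e_\theta=s$.
- **Denoising (D).** $Z=\Omega$ and $Af=f$.

Fix $\alpha>1$, $M\ge1$ and a contrast $a>0$. The $C^\alpha$ norm controls the derivatives of order at most $d:=\lceil\alpha\rceil-1$ and the $(\alpha-d)$-Hölder seminorm of those of order $d$. Let $\mathcal E$ be the set of $2\pi$-periodic functions $\rho$ with $1/4\le\rho\le3/4$ and $\|\rho\|_{C^\alpha}\le M$. The lesion with edge $\rho$ is $K_\rho:=\{re_\vartheta:0\le r\le\rho(\vartheta)\}$. Let $\mathcal B$ be the set of backgrounds $b\ge0$ supported in $\Omega$ with $\|b\|_{C^\alpha(\mathbf R^2)}\le M$. The phantom classes are
$$\mathcal F_0:=\{a1_{K_\rho}:\rho\in\mathcal E\},\qquad \mathcal F:=\{b+a1_{K_\rho}:b\in\mathcal B,\ \rho\in\mathcal E\}.$$

A *method* is any jointly measurable image $\hat f(x)$, $x\in\Omega$, with finite second moments, computed from $g$ and possibly from independent random numbers. Its mean image and its EVI are
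$$\mu_f(x):=E_f\hat f(x),\qquad V_f(x):=\operatorname{Var}_f\hat f(x).$$
With $\|\cdot\|$ denoting the $L^2$ norm, its mean squared error is
$$E_f\|\hat f-f\|^2=\|\mu_f-f\|^2+\int_\Omega V_f .\tag{2}$$
For a class $\mathcal G$ of phantoms, we study
$$\mathcal R(\mathcal G;n,v):=\inf\Big\{\sup_{f\in\mathcal G}E_f\|\hat f-f\|^2:\ V_f(x)\le v\ \text{ for all }f\in\mathcal G,\ x\in\Omega\Big\}.$$

We put
$$p:=\frac{\alpha}{2\alpha+1},\qquad 
\delta_n:=\begin{cases}(n\ln n)^{-\alpha/(2\alpha+1)}&\text{in model (T)},\\ n^{-\alpha/(\alpha+1)}&\text{in model (D)}.\end{cases}$$
The number $\delta_n$ will be the order of the error without a variance cap, in agreement with the exponents in [3, 9]. Our subject is the dependence on $v$.

Throughout, $n$ is sufficiently large. The letters $c$ and $C$ denote positive constants that depend only on the fixed parameters and auxiliary functions, and $\asymp$ means equality up to such constants.

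## 3. A lower bound for the variance at an edge

In this section, we show that a sharp mean image forces a large variance near the edge. We begin with two lemmas. The first is the Poisson case of the Chapman–Robbins inequality [4] and of its matrix form in [5]. We include the short proof.

**Lemma 3.1.** *Let $P$ and finitely many $P_j$ be the laws of Poisson processes on $Z$ with intensities $\lambda$ and $\lambda+d_j$, all bounded above and away from zero. Put $\Gamma_{jk}:=\int_Zd_jd_k/\lambda$, and let $X$ be a possibly randomized statistic with finite variance under $P$. Then*
$$(E_jX-EX)^2\le(e^{\Gamma_{jj}}-1)\operatorname{Var}X.\tag{3}$$
*If $\sum_k|\Gamma_{jk}|\le1$ for every $j$, then*
$$\sum_j(E_jX-EX)^2\le2\operatorname{Var}X.\tag{4}$$

**Proof.** The likelihood ratio of $P_j$ to $P$ is $L_j=e^{-\int d_j}\prod_{z\in g}(1+d_j(z)/\lambda(z))$. The identity $E\prod_{z\in g}\phi(z)=\exp\int(\phi-1)\lambda$ shows that the $L_j$ have covariance matrix $\Sigma_{jk}=e^{\Gamma_{jk}}-1$. Let $y_j:=E_jX-EX=\operatorname{Cov}(X,L_j)$. The Cauchy–Schwarz inequality gives (3), and also
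$$|y|^2=\operatorname{Cov}\Big(X,\sum_jy_jL_j\Big)\le(\|\Sigma\|_2\operatorname{Var}X)^{1/2}|y|.$$
Since $|e^t-1|\le2|t|$ for $|t|\le1$, the symmetric matrix $\Sigma$ has absolute row sums at most 2. Hence $\|\Sigma\|_2\le2$, which proves (4). □

The next lemma measures how strongly thin displacements of an edge interact in the data. The logarithm produced by such displacements also enters the lower bound of [3].

**Lemma 3.2.** *Let $\rho\in\mathcal E$, $0<\delta\le1/8$ and $S:=\{re_\vartheta:|r-\rho(\vartheta)|\le\delta\}$. For every measurable $S'\subset S$,*
$$\int_ZA1_{S'}\,A1_S\le\begin{cases}C|S'|\,\delta\ln(1/\delta)&\text{in model (T)},\\ |S'|&\text{in model (D)}.\end{cases}$$

**Proof.** Case (D) is immediate. In case (T), the backprojection formula [11] shows that the integral equals $\int_{S'}\int_S|x-y|^{-1}dy\,dx$. Each ray from the origin meets $S$ in a segment of length $2\delta$, and $|x|\ge1/8$ on $S$. Thus, for $x\in S$, the disc $B(x,t)$ satisfies $|S\cap B(x,t)|\le C\min\{t^2,\delta t,\delta\}$. It follows that
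$$\int_S\frac{dy}{|x-y|}=\int_0^\infty\frac{|S\cap B(x,t)|}{t^2}\,dt\le C\delta\ln(1/\delta).\qquad\square$$

We can now prove the main result of this section. Its hypothesis concerns only the mean images.

**Theorem 3.3.** *Consider model (T) or (D). Fix $b\in\mathcal B$ and $\rho_0\in\mathcal E$ with $1/4<\rho_0<3/4$ and $\|\rho_0\|_{C^\alpha}<M$. There are positive constants $c_1,c_2,C_1$ such that, for large $n$ and $\delta_n\le\varepsilon\le c_1$, there is a set*
$$U\subset\{re_\vartheta:|r-\rho_0(\vartheta)|\le C_1\varepsilon\},\qquad|U|\ge\varepsilon,$$
*that extends over half of all angles $\vartheta$ and has the following property. Suppose that a method satisfies $\|\mu_f-f\|^2\le\varepsilon$ for all $f=b+a1_{K_\rho}$ with $\rho\in\mathcal E$ and $\|\rho-\rho_0\|_\infty\le C_1\varepsilon$. Then, for at least one of these $f$,*
$$\frac1{|U|}\int_UV_f\ \ge\ c_2\Big(\frac{\delta_n}{\varepsilon}\Big)^{1/p}.\tag{5}$$

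**Proof.** We first construct a family of edges. Small constants $\kappa,c_0\in(0,1)$ will be chosen in this order. Set $C_1:=\max\{4,144/a^2\}$, $c_1:=\kappa/C_1$ and
$$w:=C_1\varepsilon,\quad q:=3\Big\lceil\frac{w}{c_0\delta_n}\Big\rceil,\quad\delta:=\frac wq,\quad m:=\lfloor(\kappa/w)^{1/\alpha}\rfloor,\quad J:=\lfloor q^{1/\alpha}\rfloor .$$
Then $m,J\ge1$, $c_0\delta_n/6\le\delta\le c_0\delta_n$, and
$$wm^\alpha\le\kappa,\qquad4^{-\alpha}\kappa\le\delta(mJ)^\alpha\le\kappa.\tag{6}$$

Choose $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[1/4,3/4]$. Choose a nonnegative $\psi\in C_c^\infty(-1,1)$ whose integer translates sum to one. For $0\le\vartheta<2\pi$, let
$$y_i:=\frac{m\vartheta}{2\pi}-i,\qquad\chi_{ij}(\vartheta):=\chi(y_i)\psi(Jy_i-j),\qquad0\le i<m,\quad0\le j\le J.$$
Thus the $J+1$ small bumps $\chi_{ij}$ add up to the large bump $\chi(y_i)$. Call an array $z=(z_{ij})$ with entries in $\{0,\dots,q\}$ *admissible* if the entries in each row differ by at most one. For such $z$, define
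$$\rho_z:=\rho_0+\delta\sum_{i,j}z_{ij}\chi_{ij},\qquad f_z:=b+a1_{K_{\rho_z}},$$
and write $\mu_z,V_z$ for the corresponding mean image and EVI.

We have $0\le\rho_z-\rho_0\le w$. Separating the minimum of each row of $z$ writes $\rho_z-\rho_0$ as a sum of two functions. Their derivatives of order $k\le\lceil\alpha\rceil$ are bounded by $Cwm^k$ and $C\delta(mJ)^k$, respectively. Interpolation and (6) give $\|\rho_z-\rho_0\|_{C^\alpha}\le C\kappa$. We fix $\kappa$ so small that every $\rho_z$ belongs to $\mathcal E$.

We next bound the effect of changing one entry. Suppose that row $i$ of $z$ has entries in $\{\nu,\nu+1\}$, where $0\le\nu<q$. Let $z^j$ be obtained by switching $z_{ij}$ to the other value. Then $f_{z^j}-f_z=\pm a1_{S_j}$, where $|S_j|\le C\delta/(mJ)$. The sets $S_j$ lie in the strip $S$ of lemma 3.2 around $\rho_z$, and no point belongs to more than two of them. We apply lemma 3.1 with $\lambda=n(Af_z+\gamma)$ and $d_j=\pm naA1_{S_j}$. By lemma 3.2 and (6),
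$$\sum_k|\Gamma_{jk}|\le\frac{2na^2}{\gamma}\int_ZA1_{S_j}A1_S\le
\begin{cases}Cn\delta^{2+1/\alpha}\ln(1/\delta)&\text{in model (T)},\\ Cn\delta^{1+1/\alpha}&\text{in model (D)},\end{cases}$$
with $C$ independent of $c_0$. For large $n$, both bounds are at most $Cc_0$. We fix $c_0$ so that $Cc_0\le1$. Then (4) gives, for every $x$,
$$\sum_{j=0}^J|\mu_{z^j}(x)-\mu_z(x)|\le\sqrt{2(J+1)V_z(x)}\le2\sqrt{JV_z(x)}.\tag{7}$$

We now move the edge in random order. For $t\in[0,q]^m$, let $z_{ij}:=\lfloor t_i+\omega_{ij}\rfloor$, where the $\omega_{ij}$ are independent and uniform on $[0,1)$. This array is admissible. Write $\mathbb E$ for the expectation over $\omega$. When $\nu<t_i<\nu+1$, the entries of row $i$ independently equal $\nu+1$ with probability $t_i-\nu$, and equal $\nu$ otherwise. Hence $\mathbb E\mu_z(x)$ is continuous and piecewise polynomial in $t_i$. Differentiating the product measure, as in Russo's formula [12], and using (7), we obtain
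$$\Big|\frac{\partial}{\partial t_i}\mathbb E\mu_z(x)\Big|\le\mathbb E\sum_j|\mu_{z^j}(x)-\mu_z(x)|\le2\sqrt J\ \mathbb E\sqrt{V_z(x)}.\tag{8}$$

Let $U_i$ consist of the points $re_\vartheta$ with $y_i\in[1/4,3/4]$ and $w/3<r-\rho_0(\vartheta)<2w/3$, and let $U:=\bigcup_iU_i$. Then
$$|U|\ge\pi w/12\ge\max\{\varepsilon,36\varepsilon/a^2\}.$$
For $x\in U_i$, we have $f_z(x)=b(x)$ if $t_i\le q/3$, and $f_z(x)=b(x)+a$ if $t_i\ge2q/3$. Compare $t_i=s$ with $t_i=s+2q/3$, where $0\le s\le q/3$, keeping the other coordinates fixed. The jump $a$ is at most the sum of the two values of $\mathbb E|\mu_z(x)-f_z(x)|$ and the integral of (8) over $[0,q]$. Averaging over $s$ and the other coordinates yields
$$a\le3\,\overline{\mathbb E}|\mu_z(x)-f_z(x)|+2q\sqrt J\ \overline{\mathbb E}\sqrt{V_z(x)},$$
where $\overline{\mathbb E}$ averages over $\omega$ and over uniform $t\in[0,q]^m$.

Finally, we average over $x\in U$. By hypothesis, the first term contributes at most $3\sqrt{\varepsilon/|U|}\le a/2$. Hence some admissible $z$ satisfies
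$$\frac1{|U|}\int_U\sqrt{V_z}\ge\frac a{4q\sqrt J}\ge\frac a4\,q^{-1/(2p)}.$$
Since $q\le C\varepsilon/\delta_n$, Jensen's inequality gives (5). □

In particular, a method with worst-case error $O(\delta_n)$ has, for some phantom, an average variance of at least $c$ on a strip along the edge. By (2), its average variance over $\Omega$ is only $O(\delta_n)$.

**Remark 3.4.** Theorem 3.3 covers every algorithm applied to binned or randomly displaced counts from (1), since these are randomized functions of $g$. It therefore applies to the four methods compared in [14] when they are run on such counts. It also holds for the attenuated Radon transform. Indeed, the proof uses only the positivity of $A$ and the bound of lemma 3.2, and attenuation preserves both.

## 4. An edge smoothing algorithm

In this section, we describe a method that attains the lower bound. It averages the estimated edge position over a length $\ell$ along the edge, and replaces the jump by a ramp of width $w$ across it.

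We first recall how linear functionals are estimated in model (T). Write $\varphi^\wedge(\xi):=\int\varphi(x)e^{-2\pi ix\cdot\xi}dx$. For a compactly supported Lipschitz function $\varphi$, let $T\varphi(\theta,\cdot)$ be the function with one-dimensional Fourier transform $|\sigma|\varphi^\wedge(\sigma e_\theta)$. The Fourier slice theorem [11] and Plancherel's identity give
$$\int_ZAf\;T\varphi=\int f\varphi,\qquad\int_Z|T\varphi|^2\le\int|\xi|\,|\varphi^\wedge(\xi)|^2d\xi .$$
Since $Af$ is uniformly bounded on $\mathcal F$, the statistic $Y(\varphi):=n^{-1}\int_ZT\varphi\,dg-\gamma\int_ZT\varphi$ satisfies
$$EY(\varphi)=\int f\varphi,\qquad\operatorname{Var}Y(\varphi)\le\frac Cn\int|\xi|\,|\varphi^\wedge(\xi)|^2d\xi.\tag{9}$$

We fix the following auxiliary functions.

- The kernels $k$ on $\mathbf R$ and $G$ on $\mathbf R^2$ are smooth, are supported in the unit ball, have integral one, and have vanishing moments of orders $1,\dots,d$. We write $k_\ell:=\ell^{-1}k(\cdot/\ell)$, periodized, and $G_h:=h^{-2}G(\cdot/h)$.
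- The profile $\zeta$ is smooth, even and supported in $[-2,2]$. It equals one on $[-1,1]$ and has integral zero.
- The ramp is $\Theta(t):=\min\{1,\max\{0,t+1/2\}\}$.

Since $\alpha>1$, we can choose exponents with
$$\max\Big\{\frac14,\frac1{2\alpha+1}\Big\}<\beta_1<\beta_2<\beta_3<\frac13.$$
Let $h:=n^{-\beta_3}$, and let $\mathcal T$ be the set of integer powers of two in $[n^{-\beta_2},n^{-\beta_1}]$, so that $|\mathcal T|\asymp\ln n$. The edges in $\mathcal E$ are uniformly Lipschitz. Hence there is a constant integer $D\ge2$ such that, for $r\ge1/8$, the disc $B(re_\vartheta,h)$ misses the edge whenever $|r-\rho(\vartheta)|\ge(D-1)h$.

---

**Algorithm 1.** Reconstruction in model (T) with variance cap $v$, where $\delta_n^{1/p}\le v\le1$.

**Preparation:** Set $\ell:=(\delta_nv^{-p})^{1/\alpha}$, $w:=C_*\ell^\alpha$ and $\tau:=C_*\ell^{1/2}$, with a large constant $C_*$.

**Step 1:** Assign each count to one of two data sets by a fair coin. This gives two independent processes of dose $n/2$. Let $Y_1,Y_2$ be their statistics.

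**Step 2:** Put $\tilde f(x):=Y_1(G_h(x-\cdot))$. At each of $\lceil1/h\rceil$ equally spaced angles $\vartheta$, let $\tilde\rho(\vartheta)$ maximize
$$\tilde f((r-Dh)e_\vartheta)-\tilde f((r+Dh)e_\vartheta)$$
over $r\in h\mathbf Z\cap[1/4,3/4]$. Interpolate $\tilde\rho$ linearly between these angles.

**Step 3:** For each angle $\vartheta$ and each $t\in\mathcal T$, define
$$\varphi_{\vartheta,t}(re_{\vartheta'}):=\frac{k_\ell(\vartheta-\vartheta')}{ar}\,\zeta\Big(\frac{r-\tilde\rho(\vartheta')}t\Big),\qquad\varphi_\vartheta:=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\varphi_{\vartheta,t}.$$
Let $\hat\rho(\vartheta)$ be the projection of $(k_\ell*\tilde\rho)(\vartheta)+Y_2(\varphi_\vartheta)$ onto $[1/4,3/4]$.

**Step 4:** Put $\hat u(re_\vartheta):=\Theta\big((\hat\rho(\vartheta)-r)/w\big)$ on $\Omega$, and $\hat u:=0$ elsewhere.

**Step 5:** For the class $\mathcal F_0$, return $\hat f:=a\hat u$. For the class $\mathcal F$, return
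$$\hat f(x):=a\hat u(x)+Y(G_\tau(x-\cdot))-a(G_\tau*\hat u)(x),\qquad x\in\Omega.$$

---

For model (D) and the class $\mathcal F_0$, we replace steps 1–3 by a piecewise polynomial fit of the kind used in [9], followed by smoothing. Divide $\Omega$ into $N:=\lceil\delta_n^{-1/\alpha}\rceil$ equal sectors, and rescale the angle in each to $y\in[0,1]$. Consider the finitely many polynomials
$$P_z(y):=\delta_n\sum_{i=0}^dz_iy^i,\qquad z\in\mathbf Z^{d+1},$$
that map $[0,1]$ into $[0,1]$. Let $W_z$ be the part of the sector where $r\le P_z(y)$. On that sector, let $\tilde\rho$ be a polynomial $P_z$ that maximizes
$$Q(z):=g(W_z)-n(\gamma+a/2)|W_z|.$$
Then put $\hat\rho:=k_\ell*\tilde\rho$.

## 5. Error and variance analysis

In this section, we prove that the method of section 4 has the optimal order. We first show that in both models, uniformly in the phantom and in $\vartheta$,
$$\operatorname{Var}\hat\rho(\vartheta)\le C\delta_n^{1/p}/\ell,\qquad E|\hat\rho(\vartheta)-\rho(\vartheta)|\le C\ell^\alpha.\tag{10}$$
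We then pass from the edge to the image. We shall use the relations
$$\delta_n^{1/\alpha}\le\ell\le1,\qquad\delta_n^{1/p}/\ell=v\ell^{2\alpha},\qquad\|k_\ell*\rho-\rho\|_\infty\le C\ell^\alpha.\tag{11}$$
The first two follow from the choice of $\ell$, and the third from Taylor's theorem.

**Lemma 5.1.** *In model (T) with $f\in\mathcal F$, the following holds with probability at least $1-n^{-2}$: $\|\tilde\rho-\rho\|_\infty\le Ch$, and $\tilde\rho$ has Lipschitz constant at most $C$.*

**Proof.** By (9) and scaling, $\tilde f(x)$ has mean $(G_h*f)(x)$ and variance at most $C/(nh^3)$. One count changes it by at most $C/(nh^2)$. Bernstein's inequality for Poisson integrals gives
$$P\big(|\tilde f(x)-(G_h*f)(x)|>a/8\big)\le2e^{-cnh^3}.$$
Step 2 uses $O(h^{-2})$ points, and $nh^3$ is a positive power of $n$. Thus, with probability at least $1-n^{-2}$, all these deviations are at most $a/8$.

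If $B(x,h)$ misses the edge, then $(G_h*f)(x)=f(x)+O(h)$. On the above event, the criterion in step 2 is therefore at least $3a/4-O(h)$ at a grid radius within $h$ of $\rho(\vartheta)$. It is at most $a/4+O(h)$ when $|r-\rho(\vartheta)|\ge2Dh$. Hence the maximizer is within $2Dh$ of $\rho(\vartheta)$. The angular spacing has order $h$ and $\rho$ is Lipschitz, so both assertions follow. □

The next lemma rests on the fact that the scales in $\mathcal T$ give weakly correlated measurements of the same edge position.

**Lemma 5.2.** *In model (T), estimates (10) hold for all $f\in\mathcal F$.*

**Proof.** We condition on the first data set and assume the event of lemma 5.1. For $t\in\mathcal T$ and large $n$, we have $\|\tilde\rho-\rho\|_\infty\le t\le\ell$. Since $\int_{-\infty}^0\zeta=0$ and $\zeta=1$ on $[-1,1]$, on each ray
$$\int_0^{\rho}\zeta\Big(\frac{r-\tilde\rho}t\Big)dr=\rho-\tilde\rho.$$
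Since $b$ is Lipschitz and $\int\zeta=0$, the integral of $b\,\zeta((r-\tilde\rho)/t)$ over the ray is $O(t^2)$. Integration in polar coordinates gives
$$(k_\ell*\tilde\rho)(\vartheta)+\int f\varphi_\vartheta=(k_\ell*\rho)(\vartheta)+O(n^{-2\beta_1}).\tag{12}$$
Thus the random preliminary edge cancels from the leading term.

We next estimate the conditional variance. The function $\varphi_{\vartheta,t}$ is supported on a set of area at most $C\ell t$. It is bounded by $C/\ell$, and its gradient is bounded by $C/(\ell t)$. For $t\le t'$, it follows that
$$\Big|\int|\xi|\,\varphi_{\vartheta,t}^\wedge\,\overline{\varphi_{\vartheta,t'}^\wedge}\,d\xi\Big|\le\|\varphi_{\vartheta,t}\|\,\|\nabla\varphi_{\vartheta,t'}\|\le\frac C\ell\sqrt{\frac t{t'}}.$$
Summing over pairs of dyadic scales and using (9), we find that $Y_2(\varphi_\vartheta)$ has conditional variance at most $C/(n\ell|\mathcal T|)$.

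Let $\bar\rho$ be the projection of $k_\ell*\rho$ onto $[1/4,3/4]$. It is deterministic, and $\|\bar\rho-\rho\|_\infty\le C\ell^\alpha$. The projection is 1-Lipschitz and bounded, so (12) and lemma 5.1 yield
$$E\big(\hat\rho(\vartheta)-\bar\rho(\vartheta)\big)^2\le\frac C{n\ell\ln n}+Cn^{-4\beta_1}+n^{-2}\le\frac{C\delta_n^{1/p}}\ell,$$
where we used $4\beta_1>1$. Together with (11), this proves (10). □

**Lemma 5.3.** *In model (D), estimates (10) hold for all $f\in\mathcal F_0$.*

**Proof.** Fix a sector, and let $W$ be its intersection with $K_\rho$. Rounding the coefficients of a Taylor polynomial gives a candidate $P_{z^0}$ within $C\delta_n$ of $\rho$ on the sector. Since $n\delta_n/N\asymp1$, we have $n|W_{z^0}\triangle W|\le C$.

For another candidate $z$, put $\Delta:=|W_z\triangle W_{z^0}|$ and $X:=Q(z)-Q(z^0)$. From $EQ(z)=\frac{na}2(|W|-|W_z\triangle W|)$, we obtain $EX\le C-na\Delta/2$. Up to a constant, $X$ is a difference of independent Poisson variables of total mean at most $Cn\Delta$. Hence
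$$\ln Ee^{sX}\le sEX+Cs^2n\Delta,\qquad0<s\le1.$$
A small fixed $s$ gives $P(X\ge0)\le Ce^{-cn\Delta}$. Since $P_{z^0}\ge1/8$, the equivalence of norms on polynomials of degree at most $d$ gives
$$n\Delta=\frac{\pi n}N\int_0^1|P_z^2-P_{z^0}^2|\,dy\ge c|z-z^0|.$$
The sum of $|z-z^0|^2e^{-c|z-z^0|}$ over $\mathbf Z^{d+1}$ is finite. Therefore $E\sup|\tilde\rho-\rho|^2\le C\delta_n^2$ on each sector.

Now $k_\ell*(\tilde\rho-\rho)(\vartheta)$ is a sum of at most $C\ell N$ independent terms, one per sector. Each has second moment at most $C\delta_n^2/(\ell N)^2$. The sum therefore has variance at most $C\delta_n^2/(\ell N)\le C\delta_n^{1/p}/\ell$, and expected absolute value at most $C\delta_n\le C\ell^\alpha$. Estimates (10) follow from (11). □

These lemmas lead to our main theorem.

**Theorem 5.4.** *Let $\alpha>1$ and let $n$ be sufficiently large.*

*(i) In models (T) and (D), uniformly for $0<v\le1$,*
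$$\mathcal R(\mathcal F_0;n,v)\asymp\min\{1,\ \delta_nv^{-\alpha/(2\alpha+1)}\}.$$

*(ii) In model (T), uniformly for $n^{-1}\ln n\le v\le1$,*
$$\mathcal R(\mathcal F;n,v)\asymp(nv\ln n)^{-\alpha/(2\alpha+1)}.$$

**Proof.** We first prove the lower bounds. Since $\mathcal F_0\subset\mathcal F$, it suffices to consider $\mathcal F_0$. Let a method have worst-case error $R$, and apply theorem 3.3 with $b=0$ and $\rho_0=1/2$. If $R\le\delta_n$, then (5) with $\varepsilon=\delta_n$ and (2) give $R\ge c_2\delta_n$. Thus $R\ge c\delta_n$ for every method. Now suppose that $V_f\le v$ on the class. If $R>c_1$, there is nothing to prove. Otherwise, (5) with $\varepsilon:=\max\{R,\delta_n\}\le CR$ gives $v\ge c(\delta_n/R)^{1/p}$, that is, $R\ge c\delta_nv^{-p}$.

We next prove the upper bound in (i). If $\delta_nv^{-p}>1$, take $\hat f=0$. Otherwise, use the method of section 4. A 1-Lipschitz map does not increase variance, so (10) and (11) give
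$$\operatorname{Var}\hat u(re_\vartheta)\le w^{-2}\operatorname{Var}\hat\rho(\vartheta)\le Cv/C_*^2,\tag{13}$$
with $C$ independent of $C_*$. The error $e:=\hat u-1_{K_\rho}$ is bounded by one. On each ray, it vanishes outside an interval of length $w+|\hat\rho-\rho|$. Hence
$$E\|e\|^2\le C(1+C_*)\ell^\alpha.\tag{14}$$
Since $\ell^\alpha=\delta_nv^{-p}$, a sufficiently large $C_*$ proves (i).

It remains to prove the upper bound in (ii). Let $\eta(x):=Y(G_\tau(x-\cdot))-(G_\tau*f)(x)$. On $\Omega$,
$$\hat f-f=a(e-G_\tau*e)+(G_\tau*b-b)+\eta.\tag{15}$$
Here $\ell=(nv\ln n)^{-1/(2\alpha+1)}$, so $\ell^{-3/2}\le(nv\ln n)^{1/2}$. By (9),
$$E\eta(x)^2\le\frac C{n\tau^3}\le\frac C{C_*^3}\sqrt{\frac{v\ln n}n}\le\frac C{C_*^3}\min\{v,\delta_n\}.\tag{16}$$
The last step uses $n^{-1}\ln n\le v\le1$ and $p<1/2$. By Minkowski's inequality, (13) and (16), the standard deviation of (15) at any point is at most $C(C_*^{-1}+C_*^{-3/2})\sqrt v$. We fix $C_*$ so that this is at most $\sqrt v$. Finally, $\|G_\tau*b-b\|_\infty^2\le C\tau^{2\alpha}\le C\ell^\alpha$. Combining this with (14), (16) and Young's inequality gives $E\|\hat f-f\|^2\le C\ell^\alpha$. □

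We now answer the question of the introduction. Fix $\varkappa>1$, and say that a method has a *flat EVI* on a class if, for every $f$ in the class,
$$\sup_\Omega V_f\le\frac\varkappa{|\Omega|}\int_\Omega V_f .$$

**Corollary 5.5.** *Consider $\mathcal F_0$ in either model, or $\mathcal F$ in model (T). Among possibly randomized methods with a flat EVI, the least worst-case mean squared error has order $\delta_n^{(2\alpha+1)/(3\alpha+1)}$, with constants depending on $\varkappa$. In model (T), this is $(n\ln n)^{-\alpha/(3\alpha+1)}$.*

**Proof.** By (2), a flat method with worst-case error $R$ satisfies $V_f\le\varkappa R$. If $\varkappa R\ge1$, the lower bound is clear. Otherwise, theorem 5.4(i) gives $R\ge c\min\{1,\delta_n(\varkappa R)^{-p}\}$, and hence $R\ge c\delta_n^{1/(1+p)}$.

Conversely, take $v:=\delta_n^{1/(1+p)}$ in theorem 5.4, which gives error $O(v)$. Add to the output the constant image $\pm\sqrt{v/(\varkappa-1)}$, with an independent fair sign. The error remains $O(v)$. The new EVI lies between $v/(\varkappa-1)$ and $\varkappa v/(\varkappa-1)$, so it is flat. □

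For $C^2$ edges, flatness lowers the exponent from $2/5$ to $2/7$ in tomography, and from $2/3$ to $10/21$ in denoising.

**Remark 5.6.** Variance can also be reduced by subsample aggregation [2]. Split the counts into $m$ independent parts, reconstruct each part, clip to $[0,a]$ and average. On $\mathcal F_0$, this gives $V_f\le a^2/(4m)$, with error no larger than at dose $n/m$. With a rate-optimal base method, $m\asymp1/v$ and $nv$ large, the error is $O(\delta_{nv})$. In model (T), theorem 5.4 shows that this bound has the optimal order when $v\ge n^{-s}$ for a fixed $s<1$. In that range, capping the variance at $v$ costs as much as cutting the dose from $n$ to $nv$. In model (D), $\delta_{nv}$ exceeds the optimal error by a power of $1/v$.

## 6. The exact constant for a hot disc

In this section, we show that the trade-off persists when only one parameter is unknown, and we compute its constant. We work in model (T), fix $0<\rho_-<\rho_+<1$, and put
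$$f_\rho:=a1_{\{|x|\le\rho\}},\qquad\mathcal F_\circ:=\{f_\rho:\rho_-\le\rho\le\rho_+\},\qquad I_n:=\frac{2\pi a^2n\ln n}\gamma .$$
The sinogram is $Af_\rho(\theta,s)=2a\sqrt{(\rho^2-s^2)_+}$. Its square-root singularity produces the normalization $n\ln n$, as in the almost smooth location models of [8]. All $o(1)$ terms below are uniform in $\rho$.

**Lemma 6.1.** *Let $h_0:=n^{-1/2}/\ln n$. There is a number $\Lambda=(1+o(1))\sqrt{v\rho_+I_n}$ such that the mean images of every method with $V_f\le v$ on $\mathcal F_\circ$ satisfy*
$$|\mu_{\rho'}(x)-\mu_\rho(x)|\le\Lambda|\rho'-\rho|$$
*for all $x\in\Omega$ and all $\rho,\rho'\in[\rho_-,\rho_+]$ with $|\rho'-\rho|\ge h_0$.*

**Proof.** Let $h_0/2\le t\le h_0$. For $|s|\le\rho-t$,
$$0\le Af_{\rho+t}-Af_\rho\le\frac{at(2\rho+t)}{\sqrt{\rho^2-s^2}}.$$
For the remaining $s$, the squared difference is $O(t)$ and vanishes outside a set of length $4t$. We have $\int_0^{\rho-t}(\rho^2-s^2)^{-1}ds=(2\rho)^{-1}\ln((2\rho-t)/t)$ and $\ln(1/t)=(\frac12+o(1))\ln n$. Therefore
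$$\frac n\gamma\int_Z(Af_{\rho+t}-Af_\rho)^2\le(1+o(1))\rho I_nt^2.$$
The right side tends to zero, so (3) gives $|\mu_{\rho+t}(x)-\mu_\rho(x)|\le\Lambda t$. Every interval of length at least $h_0$ can be divided into steps with lengths in $[h_0/2,h_0]$. Summing over these steps completes the proof. □

The information about the radius is proportional to $\rho$, so it is constant in the variable $\rho^{3/2}$. The next lemma provides an estimator with the matching precision.

**Lemma 6.2.** *There are an estimator $\hat\rho$ and numbers $\sigma_n=(\frac32+o(1))I_n^{-1/2}$ such that $E(\hat\rho^{3/2}-\rho^{3/2})^2\le\sigma_n^2$ for all $\rho\in[\rho_-,\rho_+]$.*

**Proof.** Set aside each count independently with probability $1/\ln n$. The number set aside is Poisson with mean $(n/\ln n)(2\pi\gamma+\pi^2a\rho^2)$. Choose $\tilde\rho\in[\rho_-,\rho_+]$ to make this mean closest to the observed number. By the Poisson tail bound,
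$$|\tilde\rho-\rho|\le h_1:=n^{-1/2}\ln^2n$$
with probability at least $1-n^{-2}$. We condition on $\tilde\rho$ and assume this event.

The remaining counts form an independent process $g'$ of dose $n'=n(1-1/\ln n)$. Define
$$H(s):=(\tilde\rho^2-s^2)^{-1/2}\quad\text{if }\ h_1\ln n\le\tilde\rho-|s|\le1/\ln n,$$
and $H(s):=0$ otherwise. Direct integration gives $\int_ZH^2=(1+o(1))\pi\ln n/(2\rho)$. Put
$$X:=\frac1{n'}\int_ZH\,dg',\qquad F(r):=\int_ZH\,(Af_r+\gamma),$$
so that $EX=F(\rho)$. For $|r-\tilde\rho|\le h_1$, on the support of $H$ we have $Af_r=o(1)$ and $r^2-s^2=(1+o(1))(\tilde\rho^2-s^2)$. Consequently,
$$F'(r)=(1+o(1))\,2a\rho\int_ZH^2,\qquad\operatorname{Var}X=(1+o(1))\frac\gamma n\int_ZH^2.$$

Let $\hat\rho$ minimize $|F(r)-X|$ over $|r-\tilde\rho|\le h_1$. Then $|\hat\rho-\rho|\le|X-F(\rho)|/\min F'$, with the minimum taken over this interval. Thus the conditional mean of $(\hat\rho-\rho)^2$ is at most $(1+o(1))/(\rho I_n)$. Since $|\hat\rho-\rho|\le2h_1$, passing to the power $3/2$ multiplies this bound by $(\frac94+o(1))\rho$. The exceptional event contributes $O(n^{-2})=o(1/I_n)$. □

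**Theorem 6.3.** *In model (T), suppose that $n\to\infty$, $v\to0$ and $nv\ln n\to\infty$. Then*
$$\mathcal R(\mathcal F_\circ;n,v)=(1+o(1))\,\frac{a^2}6\sqrt{\frac{\pi\gamma\rho_+}{2nv\ln n}}.\tag{17}$$

**Proof.** The right side of (17) equals $(1+o(1))\frac{\pi a^3}6\sqrt{\rho_+/(vI_n)}$.

We first prove the lower bound. Let a method have $V_f\le v$ and worst-case error $R$, and fix $\rho_*\in(\rho_-,\rho_+)$. The assumptions give $\Lambda\to\infty$ and $\Lambda h_0\to0$. Consider $x$ with $\rho_*+a/\Lambda\le|x|\le\rho_+-a/\Lambda$, and let $h_0/2\le t\le a/(2\Lambda)$. The discs of radii $|x|-t$ and $|x|+t$ have values $0$ and $a$ at $x$. By lemma 6.1, their mean images differ there by at most $2\Lambda t$. Their squared biases at $x$ therefore sum to at least $(a-2\Lambda t)^2/2$. Integrating in $t$ gives
$$\int_{\rho_*}^{\rho_+}\big(\mu_\rho(x)-f_\rho(x)\big)^2d\rho\ge\frac{(a-\Lambda h_0)^3}{12\Lambda}.$$
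Integrating in $x$ then gives
$$(\rho_+-\rho_*)R\ge(1-o(1))\,\pi(\rho_+^2-\rho_*^2)\frac{a^3}{12\Lambda}.$$
Letting $\rho_*\uparrow\rho_+$ after $n\to\infty$ proves the lower bound.

For the upper bound, put $w:=a\sigma_n/\sqrt v$, which tends to zero, and define
$$\hat f(x):=a\,\Theta\big((\hat\rho^{3/2}-|x|^{3/2})/w\big).$$
Lemma 6.2 gives $V_f\le a^2\sigma_n^2/w^2=v$. Let $\bar f$ be the same image with $\rho$ in place of $\hat\rho$. In the variable $y=|x|^{3/2}$, the area element is $\frac{4\pi}3y^{1/3}dy$. Since $\int(\Theta-1_{[0,\infty)})^2=1/12$,
$$\|\bar f-f_\rho\|^2=(1+o(1))\frac{\pi a^2\sqrt\rho\,w}9=(1+o(1))\frac{\pi a^3}6\sqrt{\frac\rho{vI_n}}.$$
A shift by $t$ changes $\Theta(\cdot/w)$ by at most $|t|/\sqrt w$ in $L^2(\mathbf R)$. Hence $E\|\hat f-\bar f\|^2\le C\sigma_n^2/w\le Cvw=o(w)$. The triangle inequality completes the proof. □

## 7. Conclusions

We have shown that, in an idealized SPECT model, edge artifacts in the variance image are a consequence of accuracy. No choice of regularizer or algorithm can keep the optimal worst-case error rate and remove them for all phantoms. For star-shaped lesions with $C^\alpha$ edges, a variance cap $v$ in the range of theorem 5.4 multiplies the best error by a factor of order $v^{-\alpha/(2\alpha+1)}$, until that error reaches order one. A flat variance image limits the tomographic error to order $(n\ln n)^{-\alpha/(3\alpha+1)}$. For a centered disc, an asymptotically linear ramp across the estimated edge attains the exact optimal constant.

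These results are asymptotic in the dose. The upper bounds assume ideal detectors, all projection angles and a known contrast, while the lower bound of theorem 3.3 persists under attenuation, binning and detector blur. We have not determined how close the method of [14] comes to the optimal trade-off. The results suggest that the edge variances of competing methods are best compared at equal accuracy of their mean images.
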